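\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}

\title{Minimally Manipulable Voting Rules in Large Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teplova and Ianovski found that comparing voting rules by inclusion of their manipulable profiles leaves almost all $k$-approval and truncated Borda rules unordered. Inclusion means that one rule is no more likely to be manipulable than another under every statistical culture. We ask this only of the cultures in which voters are independent and every ballot has a probability within two per cent of uniform. For any fixed number $m\geq3$ of candidates and enough voters, we show that every Pareto efficient rule that is not exponentially close to a dictatorship is either a status quo rule, or is strictly more manipulable than one and the same status quo rule under all these cultures. This gives the least number of manipulable profiles of an anonymous efficient rule. For $m\geq4$ and enough voters we also find the least number for anonymous unanimous rules, and for onto non-dictatorial rules, together with all the rules that attain it. These three minima were previously determined by Maus, Peters, and Storcken for three candidates.
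\end{abstract}

\section{Introduction}

Every voting rule that can elect three candidates, and does not leave the choice to a single voter, sometimes rewards a lie \citep{Gibbard1973,Satterthwaite1975}. A designer who accepts this will want to know which rules reward lies least often, and how far the answer depends on her beliefs about the electorate.

A comparison that needs no beliefs at all was proposed by \citet{Pathak2013}: a rule $f$ is more manipulable than $g$ if it is manipulable at every profile where $g$ is. \citet{Teplova2022} tested this order on the $k$-approval and truncated Borda families. Outside of a two-voter case, no two members of either family turned out to be comparable, and the authors closed by asking for a more useful framework. The order is demanding because it requires $f$ to be at least as likely to be manipulable as $g$ under every probability distribution, even one concentrated on a single profile.

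At the other extreme one fixes the uniform distribution, or impartial culture, and counts the manipulable profiles \citep{Nitzan1985,Kelly1993}. The problem of minimising this count over all rules satisfying given axioms goes back to \citet{Kelly1988}. \citet{Fristrup1998} treated two voters. Maus, Peters, and Storcken solved it for unanimous non-dictatorial rules, for anonymous onto rules, and for anonymous onto rules that read only first choices \citep{MPSb,MPSc,MPSd}. For three further classes they solved it with three candidates: anonymous efficient rules, anonymous unanimous rules \citep{MPSa}, and onto non-dictatorial rules \citep{MPSb}. In the first class they found status quo voting among the optimal rules. To our knowledge these three cases have remained open for more candidates.

The quantitative Gibbard--Satterthwaite theorems \citep{Friedgut2011,Isaksson2012,Mossel2015} bound the count from below. The theorem of Mossel and R\'acz, for example, says that a rule $\varepsilon$-far from strategy-proof is manipulable at a share of at least $\varepsilon^{15}/\mathrm{poly}(n,m)$ of the profiles. Bounds of this kind do not locate the minimum, as rival rules can differ by a vanishing fraction of an exponentially small quantity. A different route was taken by \citet{Berker2026}, who measure how many truthful votes a lie is worth and show that Borda is optimal in large electorates. Their measure is free of priors, but concerns the size of the gain rather than its frequency.

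In this paper we take a position between the two extremes. We compare rules under a whole neighbourhood of impartial culture at once, and find the bottom of the resulting order.

\subsection{Our contribution}

All our results hold for a fixed number $m$ of candidates and $n\geq n_0(m)$ voters.

A \emph{status quo rule} is an efficient rule that replaces a fixed candidate $a$ only by someone whom every voter prefers to $a$. Let $m\geq3$, and let $f$ be any other efficient rule that differs from each dictatorship on more than a $2^{-n}$ share of the profiles. We show that some status quo rule is strictly less likely to be manipulable than $f$ under every culture in which voters are independent and each ballot has a probability within two per cent of uniform (Theorem~\ref{thm:efficient}). The status quo depends on $f$, but not on the culture. Since these cultures can change the weight of a profile by an exponential factor, this is much more than a comparison of counts. The theorem is an approximate form of the Pathak--S\"onmez inclusion: the profiles at which only $f$ is manipulable outweigh those at which only the status quo rule is manipulable by a factor of order at least $n$.

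It follows that the status quo rules are exactly the minimisers of the count in this class, which contains all anonymous efficient rules. For $m\geq4$ we also settle the other two cases. Among anonymous unanimous rules, the minimisers hold a majority vote between two fixed candidates, unless all voters share a first choice (Theorem~\ref{thm:unanimous}). Among onto non-dictatorial rules the minimum is $(n-1)(m!/2-1)+1$, the value that \citet{MPSb} found under unanimity (Theorem~\ref{thm:onto}).

We borrow three ideas from the quantitative literature: the fibres of \citet{Friedgut2011}, the use of the Gibbard--Satterthwaite theorem on two voters at a time by \citet{Isaksson2012}, and the distinction of \citet{Mossel2015} between fibres that do and do not lie mostly on a boundary. To obtain exact results, we run these arguments inside sets of profiles on which the optimal rule is never manipulable. Every manipulable profile found there counts against the rival.

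\section{Preliminaries}

Let $\CV$ be a set of $n$ voters and $\CC$ a set of $m\geq3$ candidates. A ballot is one of the $N=m!$ linear orders of $\CC$, a profile $P$ assigns a ballot $P_i$ to each voter $i$, and a voting rule maps profiles to candidates. A rule $f$ is \emph{manipulable} at $P$ if $f(P_i',P_{-i})\succ_i f(P)$ for some $i$ and $P_i'$. We write $M(f)$ for the set of such profiles, and $M$ when $f$ is understood. A rule is \emph{strategy-proof} if $M(f)$ is empty. We use the Gibbard--Satterthwaite theorem in this form: if a strategy-proof rule has range $R$ and $|R|\geq3$, then some voter always obtains her favourite in $R$.

A rule is \emph{efficient} if it never elects a dominated candidate, that is, one to whom all voters prefer some other. It is \emph{unanimous} if it elects a candidate whenever everyone ranks him first, \emph{onto} if its range is $\CC$, and \emph{anonymous} if it is invariant under permutations of the voters. A \emph{dictatorship} always elects the first choice of a fixed voter.

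\begin{definition}
A rule is \emph{despotic} if it differs from some dictatorship on at most a $2^{-n}$ share of the profiles.

A distribution $p$ on profiles is a \emph{nearly impartial culture} if the voters are independent, and each voter casts each ballot with a probability between $0.98/N$ and $1.02/N$. The voters need not be identically distributed. The uniform distribution is denoted $u$.
\end{definition}

An anonymous rule with $n\geq2$ is not despotic, as two voters share a first choice in only a $1/m$ share of the profiles.

From here on $m$ is fixed, $n$ is sufficiently large in terms of $m$, and $p$ is a nearly impartial culture. Bounds written with $O$, $\Omega$, or $o$ depend only on $m$. In particular they are uniform in the rule and the culture.

The \emph{$i$-line} through $P$ consists of the profiles that agree with $P$ outside of voter $i$, and the \emph{$ij$-plane} of those that agree with $P$ outside of $i$ and $j$. A line or plane is \emph{clean} if it contains no manipulable profile. The \emph{option set} $O_i(P)$ is the range of $f$ on the $i$-line through $P$. Thus $P\notin M$ just if $f(P)$ is every voter's favourite in her option set. An \emph{$xy$-fibre} is a set of profiles obtained by fixing how each voter orders $x$ and $y$. A \emph{slice} is a set obtained by fixing the ballots of at most four voters; the other voters are \emph{free}. The set of all profiles is a slice.

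The profiles in a plane have the same probability up to a constant factor. So if $i$ and $j$ are free in a slice $B$, then
\begin{equation}\label{eq:clean}
p(\{P\in B:\text{the $ij$-plane through $P$ is not clean}\})=O(p(M\cap B)).
\end{equation}

The first three lemmas are standard.

\begin{lemma}\label{lem:swap}
Let $P,Q\notin M$ lie on one $i$-line, with $f(P)=x\neq y=f(Q)$. Then $x$ is above $y$ in $P_i$, and $y$ is above $x$ in $Q_i$.
\end{lemma}
\begin{proof}
Otherwise voter $i$ gains by moving from one of the profiles to the other.
\end{proof}

\begin{lemma}\label{lem:plane}
Suppose the $ij$-plane through $P$ is clean and $|O_i(P)|\geq2$. Then $O_i(P)$ is the range of $f$ on the plane. Let $Q$ lie on the $j$-line through $P$. If $|O_i(P)|\geq3$, or if $O_i(P)=\{x,y\}$ and $P_j,Q_j$ order $x$ and $y$ alike, then $O_i(Q)=O_i(P)$.
\end{lemma}
\begin{proof}
On the plane, $f$ is a strategy-proof two-voter rule with some range $R$. If $|R|\geq3$, one of the two voters always obtains her favourite in $R$. Since $|O_i(P)|\geq2$ this voter is $i$, and $O_i=R$ throughout the plane. If $|R|=2$, then $R=O_i(P)$, and by Lemma~\ref{lem:swap} the winner depends only on how the two voters order $R$.
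\end{proof}

\begin{lemma}\label{lem:poincare}
Let $F$ be a product of nonempty sets of ballots, $\phi$ a function on $F$, and $v$ a most likely value of $\phi$ under $p$. Then
\[
p(\{P\in F:\phi(P)\neq v\})\leq\sum_{j\in\CV}p(\{P\in F:\phi\text{ is not constant on }F\cap\ell_j(P)\}),
\]
where $\ell_j(P)$ is the $j$-line through $P$.
\end{lemma}
\begin{proof}
Draw $P$ and $Q$ independently from $p$ conditioned on $F$. Then $\Pr[\phi(P)\neq v]\leq\Pr[\phi(P)\neq\phi(Q)]$. Change $P$ into $Q$ one voter at a time. Each intermediate profile is distributed as $P$, and if $\phi(P)\neq\phi(Q)$ then $\phi$ changes at some step.
\end{proof}

The last lemma allows us to charge one profile to many others.

\begin{lemma}\label{lem:charge}
Let $Y,D,E$ be sets of profiles, and let some of the $N$ ballots be called \emph{marked}. Suppose that in every $P\in Y$ at most one voter has a marked ballot. Suppose also that every $P\in Y$ comes with a set $J$ of at least $n/m$ voters, and a marked ballot $\tau_j$ for each $j\in J$, with the following property. Whenever seven distinct voters $j_1,\dots,j_7\in J$ switch to these ballots in turn, producing $P^1,\dots,P^7$, either one of these profiles is in $D$ or $P^7\in E$. Then
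\[
p(Y)=O\big(p(D)/n+p(E)/n^7\big).
\]
\end{lemma}
\begin{proof}
For each $P\in Y$ choose $j_1,\dots,j_7$ uniformly at random. Any given $(j_1,\dots,j_s)$ has probability $O(n^{-s})$. In $P^s$ at most $s+1$ voters have marked ballots, and $j_1,\dots,j_s$ are among them. Hence a profile arises as $P^s$ from at most $(s+1)!\,N^s$ tuples $(P,j_1,\dots,j_s)$. Since $p(P)=O(p(P^s))$, for any set $A$ we have
\[
\sum_{P\in Y}p(P)\Pr[P^s\in A]=O(p(A)/n^s).
\]
Add up these bounds for $A=D$, $s=1,\dots,7$, and for $A=E$, $s=7$.
\end{proof}

\section{Rarely Manipulable Rules}

In this section we fix a rule $f$ with $\mu=u(M)\leq0.35^n$. We show that its option sets follow a rigid pattern (Lemma~\ref{lem:regular}), and that if $\mu$ is somewhat smaller then $f$ is very close to a strategy-proof rule (Proposition~\ref{prop:stable}).

Say that voter $i$ \emph{controls} a set $R$ of at least three candidates if $O_i(P)=R$ for more than half of all profiles $P$.

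\begin{lemma}\label{lem:control}
If $i$ controls $R$, then $f$ elects her favourite in $R$ outside a set of $u$-measure $O(n\mu)$. If $i$ controls no set, then $u(|O_i|\geq3)=O(n\mu)$.
\end{lemma}
\begin{proof}
Let $\phi_i(P)=O_i(P)$ if $|O_i(P)|\geq3$, and $\phi_i(P)=*$ otherwise. This function is constant on $i$-lines, and by Lemma~\ref{lem:plane} on the $j$-lines of clean $ij$-planes. By Lemma~\ref{lem:poincare} and \eqref{eq:clean} it takes one value outside a set of measure $O(n\mu)$. It remains to recall that outside of $M$ voter $i$ obtains her favourite option.
\end{proof}

\begin{definition}
An \emph{$xy$-edge in direction $i$} is a set of profiles obtained by fixing how each voter other than $i$ orders $x$ and $y$. It is a union of two $xy$-fibres, and a union of $i$-lines. It is a \emph{wall} if $O_i=\{x,y\}$ on more than half of its profiles.

An $i$-line is \emph{regular} if it is clean, its option set has at most two members, and for every pair $\{x,y\}$ the option set is $\{x,y\}$ just if the line lies in an $xy$-wall in direction $i$. The union of the irregular $i$-lines is denoted $I_i$.
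\end{definition}

\begin{lemma}\label{lem:regular}
Suppose no voter controls a set. If $i$ is free in a slice $B$, then
\[
p(I_i\cap B)=O(n\,p(M\cap B)).
\]
\end{lemma}
\begin{proof}
Let $W$ be an $xy$-edge in direction $i$ that meets $B$, and consider the indicator of $O_i=\{x,y\}$ on $W\cap B$. It does not depend on voter $i$. By Lemma~\ref{lem:plane}, a free voter $j$ cannot change it within $W\cap B$ if the $ij$-plane is clean. Apply Lemma~\ref{lem:poincare} to each $W\cap B$, sum over the edges and the pairs, and use \eqref{eq:clean}. We find that outside a set of probability $O(n\,p(M\cap B))$ each of these indicators takes its most likely value on $W\cap B$. In the same way, outside a set of this probability the $i$-line is clean and $\phi_i$ takes its most likely value on $B$.

It remains to check that the most likely values are the ones required by regularity. If $p=u$ and $B$ is the set of all profiles, this holds by the definition of a wall and Lemma~\ref{lem:control}. Hence $u(I_i)=O(n\mu)$, and for any $p$,
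\[
p(I_i)\leq1.02^n\,u(I_i)=O(n\,0.357^n).
\]
On the other hand, $p(B)\geq p(W\cap B)=\Omega(0.49^n)$. So most of the mass of $B$, and of each nonempty $W\cap B$, lies on regular $i$-lines, as required.
\end{proof}

\begin{proposition}\label{prop:stable}
Suppose $\mu\leq3^{-n}/n^2$. There is a strategy-proof rule $g$ with $u(f\neq g)=O(n^2\mu)$. If no voter controls a set, then $g$ takes at most two values, and for every slice $B$,
\[
u(\{f\neq g\}\cap B)=O(n^2\,u(M\cap B)).
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:control} we may assume that no voter controls a set. Suppose there is an $xy$-wall. Identify each $xy$-fibre with the set of voters who prefer $x$, so that the $xy$-edges become the edges of the lattice of subsets of $\CV$.

We claim that every maximal chain of this lattice crosses a wall. Consider a square with corners $K$, $K\cup\{i\}$, $K\cup\{j\}$, $K\cup\{i,j\}$, and suppose one of its two paths from bottom to top crosses a wall. Draw ballots for the voters other than $i,j$ uniformly, subject to exactly those in $K$ preferring $x$. For each of $i$ and $j$ draw one uniform ballot with $x\succ y$ and one with $y\succ x$. We obtain four profiles in a plane, each uniform on its fibre. With probability $1-O(2^nn\mu)>0$ the plane is clean and the $i$- and $j$-lines through the four profiles are regular. In that event one of the lines has option set $\{x,y\}$, so by Lemma~\ref{lem:plane} this is the range on the plane. By Lemma~\ref{lem:swap}, $y$ wins at the bottom corner and $x$ at the top. The winner therefore changes along the other path too, and by regularity that path crosses a wall. Any maximal chain can be reached from any other by such changes of path, which proves the claim.

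Let $K_0\subset\dots\subset K_n$ be a maximal chain, with a wall in direction $i$ between $K_{k-1}$ and $K_k$. Outside of $I_i$, the winner on the fibre $K_k$ is $x$. Exchanging $x$ and $y$ in one voter's ballot is a bijection from the fibre $K_l$ to the fibre $K_{l+1}$. Everyone who was below $x$ stays below $x$. So by Lemma~\ref{lem:swap}, if $x$ wins before the exchange then $x$ wins after it, unless one of the two profiles is manipulable. It follows that on each fibre $K_l$ with $l\geq k$, the winner is $x$ outside a set of measure at most $u(I_i)+2\mu=O(n\mu)$. Symmetrically, the same holds for $y$ on each fibre with $l<k$.

Let $g_{xy}$ elect on each $xy$-fibre the candidate who wins on most of it. We have shown that on each fibre $f=g_{xy}$ outside a set of measure $O(n\mu)$, so $u(f\neq g_{xy})=o(1)$. We have also shown that along each maximal chain $g_{xy}$ changes once, from $y$ to $x$, and that it changes exactly at the walls. In particular it is monotone, and so strategy-proof.

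No other pair has a wall. For a pair disjoint from $\{x,y\}$, this is because $f$ cannot almost always take its value in both pairs. Suppose the pair is, say, $\{z,y\}$. Up to measure $O(n\mu)$, $x$ wins when everyone prefers $x$ to $y$, and $z$ wins when everyone prefers $z$ to $y$. These two events intersect in a set of measure $3^{-n}$. Thus $3^{-n}=O(n\mu)$, contrary to the hypothesis.

If there is an $xy$-wall let $g=g_{xy}$. If there are no walls then $f$ is constant on regular lines, and by Lemmas~\ref{lem:poincare} and~\ref{lem:regular} there is a constant rule $g$ with $u(f\neq g)=o(1)$. In either case $f=g$ on most of every slice. On a regular $i$-line, either $f$ and $g$ both elect voter $i$'s favourite in $\{x,y\}$, or both are constant. So the indicator of $f\neq g$ is constant on regular lines, and Lemmas~\ref{lem:poincare} and~\ref{lem:regular} applied to $B$ complete the proof.
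\end{proof}

\section{Efficient Rules}

In this section we show that every efficient rule that is not despotic is at least as manipulable as some status quo rule, under all nearly impartial cultures at once (Theorem~\ref{thm:efficient}).

\begin{definition}
Let $S_a(P)$ consist of $a$ and the candidates whom every voter prefers to $a$. A \emph{status quo rule for $a$} is an efficient rule $f$ with $f(P)\in S_a(P)$ for all $P$. Let $M_a$ be the set of profiles in which the voters do not all have the same favourite in $S_a(P)$.
\end{definition}

Anonymous status quo rules exist: elect the lexicographically first undominated member of $S_a(P)$. Note that $|S_a(P)|\geq3$ for $P\in M_a$. So $M_a$ is covered by the sets $Z_{cy}$ of profiles in which everyone prefers both $c$ and $y$ to $a$, where $a,c,y$ are distinct.

\begin{proposition}\label{prop:sq}
Every status quo rule for $a$ is manipulable exactly on $M_a$. Moreover,
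\[
u(M_a)=1-\sum_{k=0}^{m-1}\binom{m-1}{k}\frac{(-1)^k}{(k+1)^n}
-(m-1)\sum_{k+l\leq m-2}\binom{m-2}{k}\binom{m-2-k}{l}\frac{(-1)^k}{\big((k+l+2)(l+1)\big)^n},
\]
which is $\binom{m-1}{2}3^{-n}+O(4^{-n})$.
\end{proposition}
\begin{proof}
Voter $i$ can obtain only $a$ and the candidates whom all other voters prefer to $a$. Her favourite $y$ among these is also her favourite in $S_a(P)$. She can in fact obtain $y$ by ranking $y$ first and, if $y\neq a$, ranking $a$ second. So $P$ is not manipulable just if the winner is everyone's favourite in $S_a(P)$. If a common favourite exists, he dominates the rest of $S_a(P)$ and is elected. This proves the first claim.

Let $A_y$ indicate that all voters have $y\succ a$, and $B_{xy}$ that all have $x\succ y\succ a$. The indicator of the complement of $M_a$ is
\[
\prod_{y\neq a}(1-A_y)+\sum_{x\neq a}A_x\prod_{y\neq a,x}(1-A_y+B_{xy}).
\]
Expand the products. A uniform ballot puts $k$ given candidates above $a$ with probability $1/(k+1)$. It puts $x$ and $k$ given candidates above $a$, and $l$ further ones between $x$ and $a$, with probability $1/((k+l+2)(l+1))$.
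\end{proof}

For $m=3$ the formula gives $|M_a|=2^n-2$. In the next four lemmas $f$ is efficient and not despotic, and $\mu=u(M)\leq0.35^n$.

\begin{lemma}\label{lem:star}
No voter controls a set, and there is a candidate $a$ with the following properties. Every wall is an $ay$-wall for some $y$. For each $y\neq a$, $y$ wins on more than half of the fibre $F_y$ in which everyone prefers $y$ to $a$.
\end{lemma}
\begin{proof}
Suppose $i$ controls $R$. If $R=\CC$ then $f$ is despotic by Lemma~\ref{lem:control}. Otherwise take $x\in R$ and $z\notin R$. With $u$-probability $\Omega(2^{-n})$, everyone prefers $z$ to $x$, while $i$ ranks $z$ first and $x$ second. Her favourite in $R$ is then dominated, which contradicts Lemma~\ref{lem:control}.

Next we count the walls. Take an $xy$-wall in direction $i$, and name the pair so that $k\leq(n-1)/2$ of the other voters prefer $x$. Let $z$ be a third candidate. Consider the profiles of the wall in which $i$ prefers $x$ to $y$ and everyone prefers $z$ to $x$. Their $u$-measure is
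\[
6^{-(k+1)}\,3^{-(n-1-k)}=\Omega(18^{-n/2}).
\]
They all lie in $I_i$, since on a regular line they would elect the dominated candidate $x$. The walls for a given pair and direction are disjoint, and $u(I_i)=O(n\mu)$. So the total number of walls is $O(n^2\mu\,18^{n/2})=O(n^2\,1.485^n)$.

Let $F$ be an $xy$-fibre. Draw a uniform profile $P$ and, independently, a uniform $Q\in F$. Change $P$ into $Q$ one voter at a time. Each intermediate profile has density at most $2^n$ with respect to $u$, so the probability that some step is along an irregular line is $O(n^2\,0.7^n)$. In an intermediate profile the voters are independent, and each orders a pair other than $\{x,y\}$ in a given way with probability at most $2/3$. So the probability of meeting a wall for another pair is
\[
O\big(n^3\,1.485^n\,(2/3)^n\big)=O(n^3\,0.99^n).
\]
Thus, with probability $1-o(1)$, the only changes of winner along the path are between $x$ and $y$.

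The same argument with $Q$ uniform on all profiles has no exceptional pair, and gives $f(P)=f(Q)$ with probability $1-o(1)$. Hence some candidate $a$ has $u(f=a)=1-o(1)$.

If $a\notin\{x,y\}$, it follows that $a$ wins on a $1-o(1)$ share of every $xy$-fibre, so there are no $xy$-walls. Taking the pair $\{a,y\}$ and $F=F_y$, we see that $a$ or $y$ wins on a $1-o(1)$ share of $F_y$. By efficiency it is $y$.
\end{proof}

Fix this candidate $a$, and let
\[
D=M\setminus M_a,\qquad Y=M_a\setminus M.
\]
Say that an $ay$-fibre \emph{belongs to $y$} if $y$ wins on more than half of it. A profile $P$ is \emph{wrong} if for some $y\neq a$ exactly one of the following holds: $f(P)=y$; the $ay$-fibre of $P$ belongs to $y$. In particular, a profile of $F_y$ is wrong if $y$ loses. Let $T$ be the set of profiles in which some voter ranks $a$ second, and $E$ the set of wrong profiles in $T$. Since $|S_a(P)|\leq2$ on $T$, every manipulable profile in $T$ lies in $D$.

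\begin{lemma}\label{lem:wrong}
$p(E)=O(n^3p(D))$.
\end{lemma}
\begin{proof}
Let $B$ be a slice and $F$ an $ay$-fibre that meets it. The indicator of $f=y$ is constant on the part of a regular line that lies in $F$. Indeed, if the option set of the line contains $y$ and another candidate, then by Lemma~\ref{lem:star} it is $\{a,y\}$. The winner is then the voter's favourite of these two, which is fixed on $F$.

Apply Lemma~\ref{lem:poincare} to each $F\cap B$, sum over $F$ and $y$, and use Lemma~\ref{lem:regular}. Outside a set of probability $O(n^2p(M\cap B))$, each indicator takes its most likely value on $F\cap B$. Taking $p=u$ and $B$ the set of all profiles, we see that the wrong profiles have $u$-measure $O(n^2\mu)$. Under any $p$ they therefore have probability $O(n^2\,0.357^n)$, whereas $p(F\cap B)=\Omega(0.49^n)$. So the most likely value on $F\cap B$ is $1$ just if $F$ belongs to $y$. We conclude that the wrong profiles in $B$ have probability $O(n^2p(M\cap B))$.

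Finally, $T$ is a union of $O(n)$ slices $B$, and for each of them $M\cap B\subseteq D$.
\end{proof}

Call a candidate $c\neq a$ \emph{loose} if, for some voter $i$, the fibre in which everyone but $i$ prefers $c$ to $a$ belongs to $c$. Suppose this is so, and let $y\notin\{a,c\}$. Take any profile in $Z_{cy}$ and switch $i$ to a fixed ballot $y\succ a\succ\cdots$. The new profile is in $T$, and lies in fibres belonging to both $c$ and $y$, so it is wrong. Hence
\begin{equation}\label{eq:loose}
p(Z_{cy})=O(p(E))\quad\text{whenever $c$ is loose.}
\end{equation}

\begin{lemma}\label{lem:exchange}
$p(Y)=O(p(D)/n)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wrong}, any set to which Lemma~\ref{lem:charge} applies, with our $D$ and $E$, has probability $O(p(D)/n)$. We split the profiles $P\in Y$ into two cases.

Case one: $S_a(P)$ contains a loose candidate $c$.

Then $P\in Z_{cy}$ for some $y$; fix $c$ and $y$. Conditional on $Z_{cy}$ the voters are independent, and each ranks $c$ first with probability at least $\frac{0.98}{1.02}\cdot\frac{3}{2m}>\frac{1.4}{m}$. The same holds for $y$. By Hoeffding's inequality, the profiles of $Z_{cy}$ in which one of the two has fewer than $n/m$ first places have probability $e^{-\Omega(n)}p(Z_{cy})$. By \eqref{eq:loose} and Lemma~\ref{lem:wrong} this is $O(p(D)/n)$.

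At each remaining profile of $Y\cap Z_{cy}$, one of $c,y$ loses. We treat the profiles where $y$ loses; the argument for $c$ is the same. Mark the ballots with $a\succ c$. Let $J$ be the voters who rank $y$ first, and let each $\tau_j$ be a ballot $y\succ a\succ\cdots$. Then $P^1,\dots,P^7\in T\cap F_y$. If none of them is in $D$, then none is manipulable, and neither is $P$. Each voter who switches already ranks $y$ first, so her switch cannot make $y$ the winner. Thus $y$ loses at $P^7$, $P^7\in E$, and Lemma~\ref{lem:charge} applies.

Case two: $S_a(P)$ contains no loose candidate.

Some voter $i$ strictly prefers her favourite $y$ in $S_a(P)$ to $f(P)$. Otherwise $f(P)$ would lie in $S_a(P)$ and be everyone's favourite there, contrary to $P\in M_a$. As $|S_a(P)|\geq3$, we have $y\neq a$ and can choose $c\in S_a(P)\setminus\{a,y\}$. Obtain $Q$ from $P$ by switching $i$ to a ballot $y\succ a\succ\cdots$, and let $x=f(Q)$. Then $x\neq y$ because $P\notin M$, and $x\neq a$ by efficiency.

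Fix the triple $(c,y,x)$. In $Q$, voter $i$ is the only one with $a\succ c$, so $Q$ arises from at most $N$ profiles $P$. As $p(P)=O(p(Q))$, it is enough to show that Lemma~\ref{lem:charge} applies to the set of these profiles $Q$. Let $J=\CV\setminus\{i\}$, and choose the ballots as follows:
\[
\begin{array}{|c|c|c|}
\hline
 & \text{marked ballots} & \tau_j\\
\hline
x\neq c & \text{those with }a\succ c & x\succ y\succ a\succ\cdots\\
\hline
x=c & \text{those with }a\succ y & c\succ a\succ\cdots\\
\hline
\end{array}
\]
The resulting profiles $Q^1,\dots,Q^7$ lie in $T$, on account of voter $i$. If none is in $D$, then none is manipulable. A voter who has just switched ranks $x$ first and could switch back, so by induction $x$ wins in all of them. If $x\neq c$, then $Q^7$ is wrong because it lies in $F_y$. If $x=c$, then $Q^7$ is wrong because everyone but $i$ prefers $c$ to $a$, and $c$ is not loose. In either case $Q^7\in E$.
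\end{proof}

\begin{lemma}\label{lem:unique}
If $D$ is empty, then $f$ is a status quo rule for $a$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wrong} $E$ is empty, and by \eqref{eq:loose} no candidate is loose. Suppose $f(P)=x$, and voter $i$ prefers $a$ to $x$. Switch all other voters, one at a time, to a ballot $x\succ a\succ\cdots$. The resulting profiles lie in $T$, so they are not manipulable, and $x$ wins in all of them. The last one is not wrong, so $x$ is loose, a contradiction.
\end{proof}

\begin{theorem}\label{thm:efficient}
For every $m\geq3$ there are $n_0$ and $\kappa>0$ such that the following holds for $n\geq n_0$. For every efficient rule $f$ that is not despotic there is a candidate $a$ such that, for all nearly impartial cultures $p$,
\[
p(M(f)\setminus M_a)\ \geq\ \kappa n\cdot p(M_a\setminus M(f)).
\]
Unless $f$ is a status quo rule for $a$, we have $p(M(f))>p(M_a)$ for all such $p$.
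\end{theorem}
\begin{proof}
If $\mu>0.35^n$, then $p(M)\geq0.98^n\mu>0.343^n$, while $p(M_a)\leq\sum p(Z_{cy})=O(0.34^n)$. In this case any $a$ will do. Otherwise take $a$ from Lemma~\ref{lem:star}, which does not depend on $p$. The inequality is Lemma~\ref{lem:exchange}. If $f$ is not a status quo rule for $a$, then $p(D)>0$ by Lemma~\ref{lem:unique}, so $p(M)-p(M_a)=p(D)-p(Y)>0$.
\end{proof}

\begin{corollary}\label{cor:count}
For $m\geq3$ and $n\geq n_0(m)$: an efficient rule that is not despotic, and in particular an anonymous efficient rule, has at least $|M_a|$ manipulable profiles. Equality holds exactly for the status quo rules.
\end{corollary}
\begin{proof}
Take $p=u$ in Theorem~\ref{thm:efficient}, and use Proposition~\ref{prop:sq}.
\end{proof}

The factor $n$ in Lemma~\ref{lem:exchange} cannot be improved, so the lemma does not strengthen to set inclusion. Take a status quo rule for $a$, and change it to elect $c$ on one $i$-line on which all other voters report $c\succ y\succ a\succ\cdots$. The new rule is efficient, and has only $O(n)$ manipulable profiles outside of $M_a$. A profile on this line where $i$ reports $y\succ c\succ a\succ\cdots$ lies in $M_a$, but is no longer manipulable.

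\section{Unanimous Rules}

In this section $m\geq4$. If efficiency is weakened to unanimity, status quo voting is no longer optimal. We show that its place is taken by the following rules (Theorem~\ref{thm:unanimous}).

\begin{definition}
The \emph{majority duel} between $a$ and $b$ elects the common first choice of the voters if there is one. Otherwise it elects $b$ if a strict majority prefers $b$ to $a$, and $a$ if not. Let
\[
\nu(n,m)=n(m-2)\,\big((m-1)!\big)^n\left[\frac{m-2}{2}-\frac{m}{3\cdot2^n}\binom{n-1}{\lfloor n/2\rfloor}\right].
\]
\end{definition}

More generally, for a rule $g$ let $g^*$ elect the common first choice if there is one, and agree with $g$ otherwise.

\begin{lemma}\label{lem:duel}
Let $g$ be strategy-proof with range $R$, $|R|\leq2$. In every profile of $M(g^*)$, exactly $n-1$ voters rank the same candidate $c\notin R$ first. Moreover $|M(g^*)|\geq\nu(n,m)$, with equality just if $|R|=2$ and $g$ follows every strict majority between the members of $R$.
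\end{lemma}
\begin{proof}
By Lemma~\ref{lem:swap}, $g$ is a monotone function of how the voters order $R$. So $g^*$ differs from $g$ only where everyone ranks some $c\notin R$ first. It follows that $P\in M(g^*)$ just if all voters but one, say $i$, rank such a $c$ first, and $i$ prefers $c$ to $g(P)$.

Let $\pi_i$ be the $u$-probability that $i$ can change the outcome of $g$. It is unaffected by conditioning on the others ranking $c$ first. If $i$ cannot change the outcome, she prefers $c$ to it without ranking $c$ first with probability $1/2-1/m$. If she can, she must prefer $c$ to both members of $R$, and the probability is $1/3-1/m$. Hence
\[
u(M(g^*))=(m-|R|)\,m^{1-n}\Big[n\Big(\frac12-\frac1m\Big)-\frac16\sum_i\pi_i\Big].
\]
If $|R|=1$ then all $\pi_i$ vanish, and the count exceeds $\nu(n,m)$. If $|R|=2$, encode the outcome by $h=\pm1$ and voter $i$'s favourite in $R$ by $\xi_i=\pm1$. By monotonicity $\pi_i=\mathbb{E}[h\xi_i]$, so
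\[
\sum_i\pi_i=\mathbb{E}\Big[h\sum_i\xi_i\Big]\leq\mathbb{E}\Big|\sum_i\xi_i\Big|=n\,2^{1-n}\binom{n-1}{\lfloor n/2\rfloor}.
\]
This is the familiar bound on the total influence of a monotone function, and is tight just if $h$ follows every strict majority. Substituting and multiplying by $N^n$ gives $\nu(n,m)$.
\end{proof}

\begin{theorem}\label{thm:unanimous}
For $m\geq4$ and $n\geq n_0(m)$: an anonymous unanimous rule has at least $\nu(n,m)$ manipulable profiles. Equality holds exactly for the majority duels.
\end{theorem}
\begin{proof}
The majority duels attain the bound by Lemma~\ref{lem:duel}. Let $f$ be anonymous and unanimous with $|M|\leq\nu(n,m)$. We show that $f$ is a majority duel.

We have $\mu=O(nm^{-n})$, so Proposition~\ref{prop:stable} applies. If one voter controlled a set then all would, and by Lemma~\ref{lem:control} two voters would almost always have the same favourite in it. So no voter controls a set, and the rule $g$ of the proposition has a range $R$ with $|R|\leq2$.

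Let $D=M\setminus M(g^*)$ and $Y=M(g^*)\setminus M$. Let $T$ be the set of profiles in which two voters share a first choice and two others share a different one, and $E=T\cap\{f\neq g\}$. The set $T$ is a union of $O(n^4)$ slices and is disjoint from $M(g^*)$, so by Proposition~\ref{prop:stable},
\begin{equation}\label{eq:E}
u(E)=O(n^6u(D)).
\end{equation}

Say that a voter \emph{buries $R$} if she switches to a ballot with the members of $R$ at the bottom, in their original order. This leaves the outcome of $g$ unchanged. It also lifts no member of $R$ above any candidate, so Lemma~\ref{lem:swap} gives the following.
\begin{quote}
$(*)$ If $Q$ arises from $P$ when a voter buries $R$, if $P,Q\notin M$, and if $f(P)\neq g(P)$, then $f(Q)\neq g(Q)$.
\end{quote}

Fix $c\notin R$, and choose $d\notin R\cup\{c\}$, which is possible as $m\geq4$. Let $P\in Y$ be a profile in which everyone but $i$ ranks $c$ first. By unanimity $i$ can obtain $c$ under $f$. As $P\notin M$ we have $f(P)\succeq_i c\succ_i g(P)$, so $f(P)\neq g(P)$. Mark the ballots that do not rank $c$ first, let $J=\CV\setminus\{i\}$, and let $\tau_j$ rank $d$ first and bury $R$. None of $P^1,\dots,P^7$ is in $M(g^*)$, and $P^7\in T$. If none is in $D$, then $P^7\in E$ by $(*)$. Lemma~\ref{lem:charge} and \eqref{eq:E}, summed over $c$, give $|Y|=O(|D|/n)$. Therefore
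\[
\nu(n,m)\geq|M|=|M(g^*)|+|D|-|Y|\geq\nu(n,m)+|D|/2.
\]
So $D$, $Y$, and $E$ are empty, $M=M(g^*)$, and by Lemma~\ref{lem:duel} $g$ follows strict majorities on a pair $R=\{a,b\}$.

It remains to show that $f=g^*$. Let $P$ be a profile without a common first choice. Let $c$ be a most frequent first choice in $P$, and $d\notin R\cup\{c\}$.

Case one: $P\notin M$. Let two of the voters who rank $c$ first bury $R$ in turn, ranking $d$ first. Neither resulting profile is in $M(g^*)=M$, and the second is in $T$. Since $E$ is empty, $(*)$ gives $f(P)=g(P)$.

Case two: $P\in M$. Say $g(P)=a$. Among the $n-1$ voters who rank $c$ first, let $j$ be one who prefers $b$ to $a$ if there is one, and any of them otherwise. Obtain $Q$ by switching $j$ to a ballot with $d$ first and $a$ last. Then $g(Q)=a$, because either no one has reversed $a$ and $b$, or $n-2$ voters still prefer $a$. Case one applies to $Q$, so $f(Q)=a$. As $Q\notin M$ and $j$ ranks $a$ last, $a$ is her only option, and $f(P)=a$.

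Thus $f=g^*$. Since $f$ is anonymous, all ties between $a$ and $b$ are broken the same way, and $f$ is a majority duel.
\end{proof}

\section{Onto Rules}

To finish, we drop all requirements except those of the Gibbard--Satterthwaite theorem itself. We need a standard fact about small sets of profiles.

\begin{lemma}\label{lem:small}
Every nonempty set $A$ of profiles has a member $P$ such that at most $\log_2|A|$ of the lines through $P$ contain another member of $A$.
\end{lemma}
\begin{proof}
We show by induction that if every member lies on at least $k$ such lines, then $|A|\geq2^k$. For $k\geq1$, split $A$ according to the ballot of a voter whose ballot varies in $A$. There are at least two parts, and each has the property for $k-1$.
\end{proof}

\begin{theorem}\label{thm:onto}
For $m\geq4$ and $n\geq n_0(m)$: an onto rule that is not a dictatorship has at least $(n-1)(m!/2-1)+1$ manipulable profiles. Equality holds just if the rule differs from a dictatorship at a single profile, where it elects a candidate whom all other voters prefer to the dictator's first choice.
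\end{theorem}
\begin{proof}
Let $f$ be onto and not a dictatorship, with $|M|\leq(n-1)(N/2-1)+1$. Proposition~\ref{prop:stable} gives a strategy-proof $g$, with range $R$, such that $X=\{f\neq g\}$ has $O(n^3)$ members. By the Gibbard--Satterthwaite theorem $X$ is not empty.

Given $A\subseteq X$, call a line \emph{private} if it contains exactly one member of $A$. If $|A|\geq2$, apply Lemma~\ref{lem:small} to $A$, and again after removing the profile obtained. We get two members of $A$ that each lie on $n-O(\log n)$ private lines. Apart from these two members, at most two profiles lie on more than one of these lines.

Case one: $|R|=2$. Let $A=\{P:f(P)\notin R\}$, so $|A|\geq m-2\geq2$. On a private $j$-line through $P\in A$, every other profile in which $j$ prefers $f(P)$ to both members of $R$ is manipulable. There are at least $N/3-1$ of these, so
\[
|M|\geq(2n-O(\log n))(N/3-1)-2.
\]
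As $N>6$, we have $2(N/3-1)>N/2-1$, and this is too many.

Case two: $|R|\neq2$. Then $g$ elects the favourite in $R$ of some voter $i$. Let $A=X$. On a private $j$-line through $P\in A$, with $j\neq i$, the winner at all other profiles is $g(P)$. Such a profile is manipulable by $j$ just if she prefers $f(P)$ to $g(P)$. There are $N/2-1$ of these if $j$ has this preference in $P$, and $N/2$ if not. If $|X|\geq2$ we again have too many manipulable profiles. So $X=\{P\}$, and the lines through $P$ in directions $j\neq i$ contain at least $(n-1)(N/2-1)$ manipulable profiles other than $P$.

If $R\neq\CC$, then $f(P)\notin R$ since $f$ is onto. The $i$-line through $P$ then contains at least $(m-1)!-1\geq5$ further manipulable profiles, in which $i$ ranks $f(P)$ first. This is too many, so $g$ is a dictatorship. Now $P$ is manipulable by the dictator, who can switch to another ballot with the same first choice. Every manipulation of $f$ starts or ends at $P$, so there are no manipulable profiles other than those we have counted. The total is at least $(n-1)(N/2-1)+1$, with equality just if every $j\neq i$ prefers $f(P)$ to $g(P)$ in $P$. The same count shows that every rule of the stated form attains the bound.
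\end{proof}

\section{Conclusion}

For a fixed number $m$ of candidates and sufficiently many voters, we have established that:
\begin{enumerate}
\item For $m\geq3$, every efficient rule that is neither despotic nor a status quo rule is strictly more manipulable than one status quo rule under all nearly impartial cultures;
\item For $m\geq4$, the majority duels are the anonymous unanimous rules with the fewest manipulable profiles;
\item For $m\geq4$, the fewest manipulable profiles of an onto non-dictatorial rule is $(n-1)(m!/2-1)+1$.
\end{enumerate}

The first result shows that a comparison of manipulability can be independent of the culture, over a range that does not shrink with the electorate, and still single out the best rules of a large class. We have not estimated $n_0(m)$ or tried to optimise the tolerance of two per cent, and the proofs say nothing about small electorates. The optimal rules also treat the candidates very unequally. Our methods do not reach rules that are close to neutral, which are manipulable far more often, and it would be interesting to know whether those too contain a small family that improves on all the rest.

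\end{document}
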